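# Kernel Mode Estimation with a Singular Hessian: Exact Rates, Limit Laws, and Optimal Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of the multivariate kernel mode estimator has been unknown when the density has a singular Hessian at its mode. We determine its asymptotic law for every real-analytic singularity, every smooth compactly supported kernel, and every consistent bandwidth proportional to a rational power of the sample size. The exponent of the error always converges in distribution, but its limit can be random, and even uniformly distributed. We also find the minimax rate for each type of singularity, an estimator that improves polynomially on the kernel mode estimator without knowing the type, and the optimal non-negative kernel for convex flat peaks.

## 1 Introduction

The mode of a probability density function (PDF) is most often estimated by maximizing a kernel density estimator (KDE). The classical theory of this kernel mode estimator (KME) inverts the Hessian of the PDF at the mode (Parzen, 1962; Eddy, 1980; Mokkadem and Pelletier, 2003). Kernel selection rests on the same step: Yamasaki and Tanaka (2023) derive an optimal radial-basis kernel (RK) from the resulting asymptotic mean squared error (AMSE). The Hessian is singular, however, whenever a peak is flat in some direction, as happens when two modes merge.

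In one dimension, Vieu (1996) and Mokkadem and Pelletier (2003) treat singular modes with kernels of sufficiently high order. In higher dimensions, Arias-Castro et al. (2022) give the minimax rate, without smoothness assumptions, when the PDF decays like the same power in all directions. Radchenko (2008) obtains deterministic mixed rates for M-estimators whose criterion splits into homogeneous blocks. A general singular mode has curved or cusped ridges that fit neither description, and smoothing changes their shape. Yamasaki and Tanaka (2023, Section 3.3) accordingly list the multivariate convergence rate as an open problem, and leave the optimal kernel open even in one dimension.

Section 2.1 solves the rate problem for analytic PDFs, with no restriction on the singularity or on the order of the kernel. Either finitely many peaks of the KDE compete, and the KME has one of finitely many exact rates, or polynomially many compete, and the KME is asymptotically a draw from an explicit Gibbs distribution. Section 2.2 gives the limit explicitly for higher-order kernels. Section 2.3 shows that a non-negative kernel restores asymptotic normality at a convex flat peak, and finds the optimal such kernel.

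Section 3 gives two examples of random rates and determines the minimax rate for each singularity. Section 4 constructs the faster estimator, and Section 5 concludes. The proofs are in the appendices.

Our argument combines subanalytic geometry with the classical Poisson description of high Gaussian peaks (Leadbetter et al., 1983; Piterbarg, 1996; see also Beliaev and Hegde, 2026). Analytic geometry plays a related role for singular parametric models (Watanabe, 2009).

## 2 Kernel Mode Estimation at a Singular Mode

### 2.1 Basic Asymptotic Behaviors

Let $X_1,\dots,X_n$ be i.i.d. with PDF $f$ on $\mathbb R^d$. The KME $\theta_n$ is any measurable maximizer of
$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

**Assumption 1.** The PDF $f$ is uniformly continuous, has a unique global maximizer $\theta$, and is real analytic near $\theta$. The kernel $K$ has compact support, a Lipschitz gradient, and integral one. The bandwidth satisfies $h\to0$ and $nh^d/\log n\to\infty$.

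We take $\theta=0$ throughout, and fix a closed ball $B$ centered at $0$ near which $f$ is analytic. Put $F_h=\mathrm Ef_n$ and $\sigma_n^2=f(0)\int K^2/(nh^d)$. The rescaled noise and drift are
$$\xi_n(y)=\frac{f_n(hy)-F_h(hy)}{\sigma_n},\qquad \Psi_n(y)=\frac{\max_BF_h-F_h(hy)}{\sigma_n},$$
with $\Psi_n(y)=\infty$ for $hy\notin B$. With probability tending to one, $y_n=\theta_n/h$ maximizes $\xi_n-\Psi_n$.

Let $N_n(t)$ be the number of unit lattice cubes that meet $\{\Psi_n\le t\}$. It counts the bandwidth-sized regions that can compete for the maximum. Define
$$\kappa(t)=\lim_{n\to\infty}\frac{\log N_n(t)}{\log n},\qquad\kappa=\max_{t\ge0}\kappa(t),\qquad\Lambda=\frac{\int\nabla K\nabla K^\top}{\int K^2}.$$

**Theorem 1.** *Under Assumption 1, let $K$ be infinitely differentiable and $h=h_0n^{-a}$, with $h_0>0$ and rational $a\in(0,1/d)$. Then $\kappa(t)$ and $\kappa$ exist, and the following hold.*

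1. *If $\kappa=0$, there are random variables $\alpha_n$, with values in a fixed finite set of rationals, such that $(\alpha_n,n^{\alpha_n}\theta_n)$ converges in distribution to a pair $(\alpha,U)$ with $U\ne0$ almost surely.*
2. *If $\kappa>0$, put $u=\sqrt{2\kappa\log n}$ and define the probability measure*
$$\pi_n(dz)\propto e^{-u\Phi_n(z)}dz,\qquad\Phi_n(z)=\min_y\Big\{\Psi_n(y)+\frac u2(y-z)^\top\Lambda(y-z)\Big\}.$$
*On a suitable probability space there are $z_n\sim\pi_n$ such that $\theta_n/h-z_n\to0$ and $\|z_n\|\to\infty$ in probability.*
3. *In both cases, $-\log\|\theta_n\|/\log n$ converges in distribution.*

The proof constructs $(\alpha,U)$ from finitely many Gaussian fields with drift. The next two sections give closed forms in two important cases.

### 2.2 Higher-Order Kernels

The *Łojasiewicz exponent* of the mode is the rational $L\ge2$ such that
$$\min_{\|x\|=\varrho}\{f(0)-f(x)\}\asymp\varrho^L\qquad(\varrho\to0).$$
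The Hessian is non-singular exactly when $L=2$. For even $q$, we say that $K$ has order $q$ if its moments of degrees $1,\dots,q-1$ vanish, and we set
$$b=\sum_{|i|=q}\frac{\nabla\partial^if(0)}{i!}\int x^iK(x)\,dx.$$
Let $x(p)$ be a subanalytic choice of a maximizer of $f(x)+p\cdot x$ on $B$ (see Appendix A.1).

**Theorem 2.** *Under Assumption 1, there are disjoint open cones $C_1,\dots,C_J$ covering almost all of $\mathbb R^d$, and rationals*
$$\tfrac1{L-1}=\beta_1<\dots<\beta_J\le1,$$
*such that $\Upsilon(w)=\lim_{t\downarrow0}t^{-\beta_j}x(tw)$ exists, is continuous, and is non-zero on $C_j$. The cone $C_1$ contains almost all of a half-space.*

*Suppose that $K$ has order $q$, $nh^{d+2L}\to\infty$, and $(nh^{d+2q+2})^{1/2}\to\lambda<\infty$. Put $\varepsilon=(nh^{d+2})^{-1/2}$, and write $\beta(w)=\beta_j$ on $C_j$. Then*
$$W_n=\frac{\nabla f_n(0)}\varepsilon\xrightarrow{d}\mathcal N\Big(\lambda b,\ f(0)\int\nabla K\nabla K^\top\Big),\qquad\varepsilon^{-\beta(W_n)}\theta_n-\Upsilon(W_n)\xrightarrow{P}0 .$$

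The direction of $\nabla f_n(0)$ therefore selects the rate. If $q>L-1$ and $h\propto n^{-1/(d+2q+2)}$, the slowest rate is
$$n^{-q/\{(L-1)(d+2q+2)\}},\tag{1}$$
and it occurs with positive limiting probability. For $L=2$, Theorem 2 reduces to the usual normal limit. It also covers the Biweight kernel, which is not twice differentiable.

### 2.3 Optimal Kernel in Non-Negative Kernels

A non-negative kernel cannot have order above two. Its bias, however, can supply the curvature that the PDF lacks. (Ziegler (2003) finds a normal limit at another non-standard peak, a kink.) Suppose that
$$f(0)-f(x)=P(x)+P_+(x)+O(\|x\|^{L+2}),\tag{2}$$
where $P$ and $P_+$ are homogeneous polynomials of degrees $L$ and $L+1$, and $P$ is convex and positive away from $0$. This always holds when $d=1$. Let $H$ and $g$ be the averages of $\nabla\nabla^\top P$ and $\nabla P_+$ over the unit sphere, and put $\mu_j=\int\|x\|^jK(x)\,dx$.

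**Theorem 3.** *Under Assumption 1 and (2), let $K$ be a non-negative RK. If $nh^{d+2L}\to\infty$ and $(nh^{d+2L+2})^{1/2}\to\lambda<\infty$, then*
$$(nh^{d+2L-2})^{1/2}\theta_n\xrightarrow{d}\mathcal N\Big(-\lambda\frac{\mu_L}{\mu_{L-2}}H^{-1}g,\ \frac{f(0)\int\|\nabla K\|^2}{d\,\mu_{L-2}^2}H^{-2}\Big).$$

When $g\ne0$, minimizing the AMSE over $h$ gives a PDF-dependent constant times $\{\mathcal J(K)/n\}^{4/(d+2L+2)}$, with $\mathcal J$ defined below.

**Problem 1.** Among non-negative RKs satisfying Assumption 1, minimize
$$\mathcal J(K)=\Big(\frac{\mu_L}{\mu_{L-2}}\Big)^{(d+2L-2)/2}\frac{\int\|\nabla K\|^2}{\mu_{L-2}^2}.$$

**Theorem 4.** *In every dimension, Problem 1 has the solution*
$$K_L(x)\propto\Big\{1-\frac{L+2}2\|x\|^L+\frac L2\|x\|^{L+2}\Big\}\mathbf 1_{\|x\|\le1},$$
*and it is unique up to dilation.*

This is the Biweight kernel for $L=2$. For $L=4$ it is the flat-topped kernel proportional to $(1-\|x\|^2)_+^2(1+2\|x\|^2)$.

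Theorem 3 also corrects a statement in Section 3.3 of Yamasaki and Tanaka (2023), according to which low-order moments of the kernel do not affect the singular limit law. For $d=1$, $L=4$ and $h\propto n^{-1/11}$, that statement predicts the rate $n^{-4/33}$ for a symmetric non-negative kernel. The actual rate is the faster $n^{-2/11}$.

## 3 Additional Discussion

### 3.1 Two Examples of Random Rates

In both propositions, $d=2$ and Assumption 1 holds.

**Proposition 1.** *Let $f(0)-f(x)=(x_1^2-x_2^3)^2+x_2^8$ near $0$, let $K$ have order $8$, and let $h=n^{-1/20}$. Then $\|\theta_n\|$ has exact order $n^{-2/35}$ or $n^{-2/25}$, each with limiting probability $1/2$.*

**Proposition 2.** *Let $f(0)-f(x)=x_1^2x_2^2+x_1^6+x_2^6$ near $0$, let $K$ be an infinitely differentiable non-negative RK, and let $h=n^{-1/8}$. Then*
$$-\frac{\log\|\theta_n\|}{\log n}\xrightarrow{d}\mathrm{Uniform}\Big[\frac1{16},\frac3{32}\Big].$$

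Proposition 2 uses a second-order kernel and its usual AMSE-optimal bandwidth order. Even in this standard setting, the KME need not have a deterministic exact rate.

### 3.2 Minimax Rate for a Given Singularity

Fix an even $q$. Let $f_0$ satisfy Assumption 1 with $L<q+1$, and have bounded continuous derivatives up to order $q+1$.

Let $\mathcal F_\delta$ consist of the PDFs $f$ that satisfy $\|f-f_0\|_{C^{q+1}}\le\delta$, have a unique global maximizer $\theta_f$, and have the same singularity as $f_0$. The last condition means that $f-f(\theta_f)=f_0\circ T-f_0(0)$ near $\theta_f$, for a smooth local diffeomorphism $T$ with $T(\theta_f)=0$.

Let $k$ be the largest order of vanishing at $0$ of $v\cdot\nabla f_0$, over smooth vector fields $v$ with $v(0)\ne0$. Integrating along the trajectory of $v$ through $0$ shows that $k\le L-1$. Equality holds under (2). It also holds when the Hessian has rank $d-1$, since the splitting lemma then gives coordinates in which $f_0(0)-f_0=y_1^2+\dots+y_{d-1}^2+y_d^L$.

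**Theorem 5.** *For small $\delta>0$, the minimax rate over $\mathcal F_\delta$ is*
$$r_n=n^{-(q+1-k)/(d+2q+2)}.$$
*That is, some estimator has error $O_P(r_n)$ uniformly over $\mathcal F_\delta$, and for some $c>0$,*
$$\liminf_n\inf_{\tilde\theta}\sup_{f\in\mathcal F_\delta}\mathrm P_f(\|\tilde\theta-\theta_f\|\ge cr_n)\ge\tfrac14 .$$

The non-singular case $k=1$ is the rate of Tsybakov (1990).

## 4 Deflated Kernel Mode Estimation

The estimator in Theorem 5 uses the type of the singularity. We can dispense with this knowledge by adjoining Jacobian minors to the equation $\nabla f=0$ until its root becomes regular. This device comes from singularity theory (Boardman, 1967), and is known as deflation in numerical algebraic geometry (Leykin et al., 2006).

For a function $g$ and $\mathbf r=(r_1,\dots,r_{q-1})\in\{0,\dots,d\}^{q-1}$, let $E_1[g]=\nabla g$. Let $E_{j+1}[g]$ list the entries of $E_j[g]$ and all minors of order $r_j+1$ of its Jacobian matrix. Write $E^{\mathbf r}[g]=E_q[g]$.

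Take an infinitely differentiable, compactly supported kernel of order $q$, and put
$$h=n^{-1/(d+2q+2)},\qquad S_n=\{f_n\ge\max f_n-h^{1/2}\}.$$
Choose the lexicographically smallest $\mathbf r$ with $\min_{S_n}\|E^{\mathbf r}[f_n]\|\le h^{1/2}$. The sequence $(d,\dots,d)$ always qualifies. The *deflated estimator* $\hat\theta_n$ minimizes $\|E^{\mathbf r}[f_n]\|$ on $S_n$.

**Theorem 6.** *For every $f_0$ as in Section 3.2, there is an integer $\bar k\le L-1$ such that, for small $\delta$ and uniformly over $\mathcal F_\delta$,*
$$\|\hat\theta_n-\theta_f\|=O_P\big(n^{-(q+1-\bar k)/(d+2q+2)}\big).$$

In particular, $\hat\theta_n$ is minimax whenever $k=L-1$. It improves polynomially on (1) at every such singular mode, since $q+2-L>q/(L-1)$ for $2<L<q+1$. As $q$ grows, its exponent tends to $1/2$, while that of (1) tends to $1/(2L-2)$. The uniformity is within each singularity type, not across types; compare Heinrich and Kahn (2018) for finite mixtures.

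## 5 Conclusion

We have determined the asymptotic law of the KME at an arbitrary analytic mode. Its rate is in general a random variable, and the number $\kappa$ decides which of two mechanisms produces it. We have also obtained the minimax rate for each singularity and an optimal kernel for convex flat peaks.

The proofs use compact support, so they do not cover the Gaussian kernel. We have not found the optimal non-negative kernel outside (2), nor shown the deflated estimator to be minimax when $k<L-1$.

## Appendix A. Auxiliary Lemmas

The positive constants $c,C$ may change from line to line.

### A.1 Subanalytic Functions

"Subanalytic" means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. "Definable" refers to the larger structure $\mathbb R_{\rm an,exp}$. Both structures are o-minimal, and we use the following standard facts (van den Dries and Miller, 1996).

Each structure is closed under first-order definitions and admits selections. The members of a family have boundedly many connected components. Functions are continuous off a closed null set, and functions of $h$ have limits in $[-\infty,\infty]$ as $h\downarrow0$. Subanalytic functions of $h$ have convergent Puiseux expansions.

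We also use two theorems.

- **Preparation** (Parusiński, 1994; Lion and Rolin, 1997). The domain of a subanalytic function $A(p,t)$, $t\in\mathbb R$, splits into finitely many subanalytic cells. On each, $A=A_0(p)|t-b(p)|^rU(p,t)$, with $A_0,b$ subanalytic, $r$ rational, and $1/2\le U\le2$.
- **Volumes** (Comte et al., 2000). If the members of a subanalytic family have finite volume, that volume is a polynomial in finitely many positive subanalytic functions $A_i$ of the parameter and in the $\log A_i$.

Preparation has three consequences.

**(P1)** For each $p$, either $A(p,t)=0$ for small $t>0$, or $A(p,t)/t^r$ has a finite non-zero limit as $t\downarrow0$. Here $r$ lies in a fixed finite set of rationals.

**(P2)** On a region $\{t_1\le t\le h^{-\epsilon}\}$, a subanalytic $A(h,t)$ vanishes identically or satisfies $|A|\asymp t^rh^{r'}$. Indeed, $b$ and the endpoints of the cells are Puiseux series, so each is bounded or eventually exceeds $h^{-2\epsilon}$ in modulus.

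**(P3)** If $A>0$, every bounded interval $I$ in the domain of $A(p,\cdot)$ has a subinterval of length $c|I|$ on which $\sup A\le C\inf A$, uniformly in $p$ and $I$. Take the longest piece of $I$ lying in one cell, and then the third of that piece farthest from $b(p)$.

### A.2 Noise and Stability

Let $\xi$ be the centered stationary Gaussian field with covariance $\gamma(y)=\int K(z)K(z+y)\,dz/\int K^2$. The function $\gamma$ has compact support and satisfies $\gamma(y)<1$ for $y\ne0$. The vector $\nabla\xi(0)$ has the positive definite covariance $\Lambda$.

**Lemma A.1.** *Under Assumption 1:*

(a) *For Lipschitz, compactly supported $g$ and every $m$,*
$$\mathrm E\sup_x\Big|\sum_{i\le m}\Big\{g\Big(\frac{x-X_i}h\Big)-\mathrm Eg\Big(\frac{x-X_i}h\Big)\Big\}\Big|\le C\big(\sqrt{mh^d\log n}+\log n\big).$$
*Hence $\sup|\xi_n|=O_P(\sqrt{\log n})$, $\theta_n\to0$ in probability, and $\Psi_n(y_n)=O_P(\sqrt{\log n})$.*

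(b) *Every moment of the $C^{1,1/2}$ norm of $\xi_n$ on a unit cube is bounded uniformly in $n$ and the cube. Moreover, for some $M_n=O_P(1)$ and all $y$,*
$$|\xi_n(y)-\xi_n(0)-\nabla\xi_n(0)\cdot y|\le M_n\|y\|\min(1,\|y\|^{1/2}).$$

(c) *Suppose that $hc_{n,j}\to0$ for $j\le J$ and that the mutual distances of the $c_{n,j}$ diverge. Then the fields $\xi_n(c_{n,j}+\cdot)$ converge jointly in distribution, in $C^1$ on compact sets, to independent copies of $\xi$.*

*Proof.* (a) Fix any probability measure. Unless $x$ lies in one of $O(\epsilon^{-2})$ lattice cubes of side $h$, the function $g((x-\cdot)/h)$ has $L^2$ norm at most $\epsilon$. The class therefore has covering numbers $O(\epsilon^{-d-2})$, uniformly in $h$.

For a bounded class with polynomial covering numbers and second moments at most $s^2\le1/2$, the expected supremum is $O(\sqrt{ms^2\log(1/s)}+\log(1/s))$ (Chernozhukov et al., 2014, Corollary 5.1). Take $s^2=Ch^d$. Uniform continuity then gives $\sup|f_n-f|\to0$, and so $\theta_n\to0$. Finally, $\Psi_n(y_n)\le2\sup|\xi_n|$ when $\theta_n\in B$.

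(b) Rosenthal's inequality bounds all pointwise moments of the weak derivatives of $\xi_n$ up to order two. Morrey's inequality gives the first claim, and hence the second for $\|y\|\le1$. For $\|y\|>1$, use that the $p$-th moments of $\sup_Q|\xi_n|/(1+\operatorname{dist}(0,Q))$ are summable over lattice cubes $Q$ when $p>d$.

(c) Apply the Lindeberg theorem, with tightness from (b). ∎

**Lemma A.2.** *Suppose that for each $w'$ near $w$, the function $w'\cdot y-g_n(y)$ has a maximizer $x_n(w')$ on a set $B_n$. Suppose also that $x_n(w')/r_n\to\Upsilon(w')$, where $r_n>0$ and $\Upsilon$ is continuous at $w$. Let $\hat y_n$ maximize $w\cdot y-g_n(y)+\rho_n(y)$ on $B_n$. If $\rho_n(y)=o(\|y\|)$ along both $\hat y_n$ and $x_n(w)$, then $\hat y_n/r_n\to\Upsilon(w)$.*

*Proof.* Adding the optimality inequalities for $x_n(w+v)$, $x_n(w)$ and $\hat y_n$ gives
$$v\cdot\hat y_n\le v\cdot x_n(w+v)+o(\|\hat y_n\|+r_n).$$
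Small multiples $v$ of the signed coordinate vectors show that $\hat y_n=O(r_n)$. Every limit point $U$ of $\hat y_n/r_n$ then satisfies $v\cdot U\le v\cdot\Upsilon(w+v)$. Let $v\to0$ along each ray. ∎

## Appendix B. Proof of Theorem 1

The function $F_h(x)=\int K(z)f(x-hz)\,dz$ is analytic in $(x,h)$ near $B\times\{0\}$, and $\sigma_n$ is a constant times a rational power of $h$. We treat $h$ as a continuous parameter, so that $\Psi_h=\Psi_n$ is a subanalytic family.

### B.1 Counting the Competing Regions

**Lemma B.1.** *For fixed $t$, $N_n(t)\asymp n^{\kappa(t)}(\log n)^l$ for some integer $l\ge0$. The maximum $\kappa$ exists, and $N_n(\log n)\le n^\kappa(\log n)^C$. If $\kappa=0$, then $N_n(t)$ and the diameters of the components of $\{\Psi_n\le t\}$ are at most $Ct^C$ for $1\le t\le\log n$.*

*Proof.* The count $N_n(t)$ is comparable to the volume $N(t,h)$ of the unit neighborhood of $\{\Psi_h\le t\}$. The volume theorem and Puiseux expansion give the first claim.

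By (P2), on a region $t_1\le t\le h^{-\epsilon}$, each $\log A_i$ equals $r\log t+r'\log h$ plus a subanalytic function. After shrinking the region,
$$N(t,h)=\sum_{i,j}G_{ij}(t,h)(\log t)^i(\log h)^j,\qquad|G_{ij}|\asymp t^{r_{ij}}n^{\kappa_{ij}},$$
where the sum is finite and the $G_{ij}$ are subanalytic. With $\kappa'=\max\kappa_{ij}$, we get $N\le n^{\kappa'}(t\log n)^C$.

For fixed $t$, we have $n^{-\kappa'}G_{ij}=g_{ij}(t)+O(h^c)$. Here $|g_{ij}|\asymp t^{r_{ij}}$ if $\kappa_{ij}=\kappa'$, and $g_{ij}=0$ otherwise. For some $j$, the sum $\sum_ig_{ij}(t)(\log t)^i$ is non-zero for all large $t$, because its non-zero terms have different orders. Thus $\kappa(t)=\kappa'$ for large $t$, and $\kappa=\kappa'$.

Finally, let $\Delta(t,h)$ be the largest length of an interval contained in a coordinate projection of $\{\Psi_h\le t\}$. It is subanalytic and at most $N_n(t)$. If $\kappa=0$, then (P2) forces $\Delta\le Ct^C$. There are boundedly many components, each of diameter at most $\sqrt d\,\Delta$. ∎

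### B.2 The Case $\kappa=0$

**Step 1: tightness.** If $t<\Psi_n(y_n)\le\min(2t,\log n)$, then $|\xi_n|\ge t/2$ on one of at most $Ct^C$ fixed cubes. By Lemma A.1(b), this has probability $O(t^{C-p})$ for every $p$. Summing over dyadic $t$ gives $\Psi_n(y_n)=O_P(1)$.

**Step 2: finitely many centers.** Consider families of subanalytic curves $c_1(h),\dots,c_J(h)$ such that each $\Psi_h(c_j(h))$ is bounded and the mutual distances diverge. Such curves eventually lie in different components of a sublevel set, so $J$ is bounded. Choose a maximal family.

Every set $\{\Psi_h\le t\}$ stays within a bounded distance of these curves, since otherwise a selection of farthest points would enlarge the family. Also $hc_j\to0$, because $f(hc_j)\to f(0)$. At most one curve is bounded, and we replace it by $0$.

The distance from a fixed point to the epigraph of $\Psi_h(c_j(h)+\cdot)$ is bounded and subanalytic in $h$, so it converges. These functions therefore epi-converge (Rockafellar and Wets, 1998, Chapters 4 and 7). Their limits $\Psi^j:\mathbb R^d\to[0,\infty]$ are subanalytic, are not identically infinite, and have compact sublevel sets.

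**Step 3: the winning center.** Let $c_{j_n}$ be the center nearest to $y_n$. By Steps 1 and 2, $(j_n,y_n-c_{j_n})$ is tight. Along a subsequence, use Skorokhod's representation to make it converge almost surely to $(j^*,Y)$, jointly with the convergence to independent fields $\xi^1,\dots,\xi^J$ in Lemma A.1(c). By epi-convergence, $(j^*,Y)$ maximizes $\xi^j(y)-\Psi^j(y)$ over $(j,y)$.

This maximizer is almost surely unique, by an argument in the manner of Kim and Pollard (1990). Fix $i$ and a rational $y_0$, and write $\xi^i=\xi^i(y_0)\gamma(\cdot-y_0)+\zeta$, with $\zeta$ independent of $\xi^i(y_0)$. The maximum over $\{(j,y):\Psi^j(y)\le t\}$ is convex in $\xi^i(y_0)$, hence almost surely differentiable at its realized value. All maximizers then share the value of $\mathbf 1_{j=i}\gamma(y-y_0)$. These countably many functions separate the pairs $(j,y)$, and $t$ is arbitrary.

If $c_{j^*}$ is unbounded, its Puiseux expansion gives a non-zero limit for $y_n/h^r$, with $r<0$ rational. If $c_{j^*}=0$ and $Y\ne0$, the same holds with $r=0$.

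**Step 4: the event $c_{j^*}=0$, $Y=0$.** Write $\Psi$ for the limiting drift at the center $0$. On this event $\Psi(0)<\infty$, and $W=\nabla\xi^{j^*}(0)$ belongs to the convex subanalytic set
$$\mathcal C=\Big\{w:\liminf_{y\to0}\frac{\Psi(y)-\Psi(0)-w\cdot y}{\|y\|}\ge0\Big\}.$$
Its boundary is null, so $W$ is almost surely interior.

For interior $w$, select $\eta=\eta(w)>0$ subanalytically so that
$$\Psi(y)-\Psi(0)-w\cdot y\ge\eta\|y\|\qquad(\|y\|\le\eta).$$
Select a maximizer $x_h(w)$ of $w\cdot y-\Psi_h(y)$ on this ball. By epi-convergence, the maximizers on this ball tend to $0$, and the same is true with any nearby $w'$ in place of $w$. Hence $x_h(w')$ is also a maximizer on the ball of radius $\eta(w)$ for small $h$.

The equality $x_h(w)=0$ forces $w=\nabla\Psi_h(0)$, so it holds for all small $h$ for at most one $w$. By (P1), off a closed null set,
$$x_h(w)/h^{r(w)}\to\Upsilon(w)\ne0,$$
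where $r$ is locally constant with finitely many rational values and $\Upsilon$ is continuous. The $C^1$ convergence gives $\xi_n(y)-\xi_n(0)-W\cdot y=o(\|y\|)$ along any sequence $y\to0$. Lemma A.2 now yields $y_n/h^{r(W)}\to\Upsilon(W)$.

In all cases $n^\alpha\theta_n$ has a non-zero limit, with $\alpha=a(1+r)$ in a fixed finite set. Both $\alpha$ and the limit are functions of $\xi^1,\dots,\xi^J$ that do not depend on the subsequence. Take $\alpha_n$ to be the element of that set nearest to $-\log\|\theta_n\|/\log n$. This proves statement 1, and statement 3 for $\kappa=0$.

### B.3 Gaussian Approximation and High Peaks

**Lemma B.2.** *For each $n$, the fields can be coupled so that $\sup_{\{\Psi_n\le\log n\}}|\xi_n-\xi|=O_P(n^{-c})$.*

*Proof.* Put $\omega=nh^df(0)$, which grows polynomially. Replace the sample size by an independent Poisson variable of mean $n$. By Lemma A.1(a) with $m=O_P(\sqrt n)$, the field $\xi_n$ differs uniformly by $O_P(n^{-c})$ from
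$$\tilde\xi_n(y)=\Big(\omega\int K^2\Big)^{-1/2}\int K(y-z)\,M(dz).$$
Here $M$ is a compensated Poisson measure of intensity $nh^df(hz)$. Within bounded distance of $\{\Psi_n\le\log n\}$, this intensity is $\omega(1+O(n^{-c}))$, because $F_h=f+O(h)$ on $B$.

Tile this region with cubes $S$ of side $\delta=\omega^{-1/(2d)}$. Their mean counts are of order $\omega^{1/2}$. A Poisson variable of mean $\mu\ge2$ can be coupled with a normal variable of the same mean and variance so that every $L^p$ distance is $O(\log\mu)$ (Komlós et al., 1976). Doing so independently on the cubes gives a white noise $\mathbb W$ with
$$\|\omega^{-1/2}M(S)-\mathbb W(S)\|_p\le C_p\delta^{d/2}n^{-c}.$$

Define $\xi(y)=(\int K^2)^{-1/2}\int K(y-z)\,\mathbb W(dz)$. Freezing $K(y-\cdot)$ on each cube changes either field by $O(\delta)$ in $L^p$. The remaining difference is a sum of $O(\delta^{-d})$ independent centered terms. Rosenthal's inequality gives $\|\tilde\xi_n(y)-\xi(y)\|_p\le C_pn^{-c}$, with $c$ independent of $p$.

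Take a union bound over a grid of mesh $n^{-c}$, with $p$ large. Between grid points, use that the gradients of $\xi_n$ and $\xi$ are $O_P(n^{c/4})$ on the $O(n)$ relevant unit cubes, by their moment bounds. ∎

By a linear change of coordinates, we now assume $\Lambda=I$. This changes $N_n(t)$ only by bounded factors. For each fixed cube $Q$ (Piterbarg, 1996, Theorem 7.1),
$$\mathrm P(\max_Q\xi>t)\sim C_0\operatorname{vol}(Q)\,t^{d-1}e^{-t^2/2}\qquad(t\to\infty).\tag{B.1}$$

Call $z$ a *peak* if $\xi(z)>\xi(y)$ whenever $0<\|y-z\|\le d$. A unit cube contains at most one peak. Let $\nu(t)$ be the intensity of peaks higher than $t$.

Fix a large constant $R$. Call a unit cube $Q$ *irregular at level $t$* if some $y_0$ within distance one of $Q$ satisfies
$$\xi(y_0)\ge t,\qquad\|\xi-t\gamma(\cdot-y_0)\|_{C^2(\{\|y-y_0\|\le R\})}>\log t.$$

**Lemma B.3.** *As $t\to\infty$:*

(a) *The probability that $Q$ is irregular is $o(t^{-p}e^{-t^2/2})$ for every $p$.*

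(b) *Suppose that $Q$ is not irregular, $\operatorname{dist}(y_0,Q)\le1$ and $\xi(y_0)\ge t$. Then there is a peak $z$ with $\|z-y_0\|=O(t^{-1}\log t)$. It is the only peak higher than $t-\log t$ within distance $R$ of $y_0$, and*
$$\xi(y)=\xi(z)-\tfrac t2\|y-z\|^2+o(1/t)\quad\text{for }\|y-z\|=O(t^{-1}\log t).$$

(c) *$\nu(t)\sim C_0t^{d-1}e^{-t^2/2}$.*

*Proof.* (a) By Borell's inequality, the $C^3$ norm of $\xi$ within distance $R+3$ of $Q$ is at most $Ct$, except with probability $e^{-t^2}$. Moving $y_0$ to the nearest point $y_1$ of a grid of mesh $t^{-2}$ then changes both quantities in the definition by $O(1/t)$.

Write $\xi=\xi(y_1)\gamma(\cdot-y_1)+\zeta$, with $\zeta$ independent of $\xi(y_1)$. Irregularity requires $\xi(y_1)\ge t-C/t$. It also requires that $\xi(y_1)>t+1$ or that the local $C^2$ norm of $\zeta$ exceed $\frac12\log t$. The total probability over the grid is at most $Ct^{2d}e^{-t^2/2}(e^{-t}+e^{-c\log^2t})$.

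(b) Choose $\eta$ so that $\nabla\nabla^\top\gamma\preceq-I/2$ on $\{\|y\|\le\eta\}$. Then $\xi$ is strictly concave within distance $\eta$ of $y_0$, and is at most $(1-c)t$ on the rest of the $R$-ball. Moreover,
$$\nabla\xi(y_0)=O(\log t),\qquad\nabla\nabla^\top\xi(y)=-tI+O(t\|y-y_0\|^2+\log t).$$
Taylor's formula gives the claims.

(c) The upper bound follows from (B.1). For the lower bound, apply (B.1) to a slightly smaller concentric cube and use (a) and (b). ∎

### B.4 The Case $\kappa>0$

**Step 1: the Gibbs distribution.** Let $Z=\int e^{-u\Phi_n}$, and let $y(z)$ attain the minimum that defines $\Phi_n(z)$. For a closed unit lattice cube, put $m_Q=\min_Q\Psi_n$.

If $y(z)\in Q$, then $u\Phi_n(z)\ge um_Q+u^2\|z-y(z)\|^2/2$. Conversely, $u\Phi_n\le um_Q+1/2$ within distance $1/u$ of a point attaining $m_Q$. Hence
$$\int_{y(z)\in Q}e^{-u\Phi_n(z)}dz\le Ce^{-um_Q},\qquad\sum_Qe^{-um_Q}\le Cu^dZ.\tag{B.2}$$
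In the same way, the set where $\|z-y(z)\|>u^{-1}\log u$ has $\pi_n$-mass at most $Cu^de^{-(\log u)^2/4}$.

Let $m=\inf\{t:\kappa(t)=\kappa\}$ and $\eta>0$. Lemma B.1 gives the following counts:

- at most $n^{\kappa-c}$ cubes have $m_Q\le m-\eta$;
- at least $cn^\kappa$ cubes have $m_Q\le m+\eta/2$;
- at most $n^\kappa(\log n)^C$ cubes have $m_Q\le\log n$.

Only $O(n)$ cubes have $m_Q<\infty$. Since $n^\kappa=e^{u^2/2}$ and $\log n=e^{o(u)}$, it follows that
$$Z=e^{u^2/2-um+o(u)},\qquad\sum_{m_Q>m+1}e^{-um_Q}=o(Z),\qquad\Phi_n\to m\ \text{ in }\pi_n\text{-probability}.\tag{B.3}$$
For the last claim, we also use that the unit neighborhood of $\{\Psi_n\le\log n\}$ has volume at most $n^\kappa(\log n)^C$.

Call $z$ *typical* if $\|z-y(z)\|\le u^{-1}\log u$ and $\Phi_n(z)\le m+1$. The typical points have $\pi_n$-mass tending to one.

**Step 2: the best peak.** Define $\ell$ by $C_0u^{d-1}e^{u^2/2-u\ell}Z=1$, so that $\ell=u-m+o(1)$. Give each peak the score
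$$S(z)=u\{\xi(z)-\Phi_n(z)-\ell\}.$$
By stationarity, the peaks with score above $s$ have intensity $\nu(\ell+s/u+\Phi_n(z))\,dz$. The ratio $\nu(u+x)/(C_0u^{d-1}e^{-u^2/2-ux})$ is bounded for $x\ge-C$, and tends to one as $u\to\infty$ and $x\to0$. By (B.3), this intensity equals
$$e^{-s}\pi_n+o(1)\quad\text{in total variation}.\tag{B.4}$$

Fix a large $s_0$, and call a peak *high* if its score exceeds $-s_0$. By (B.4), all high peaks are typical with probability tending to one.

Put $t_Q=\ell-s_0/u+m_Q$. The inequality $-t^2/2\le u^2/2-ut$ and (B.2) give $\sum_Qe^{-t_Q^2/2}=O(u)$. Lemma B.3(a), (B.1) and (B.3) therefore imply
$$\sum_{m_Q\le m+1}\mathrm P(Q\text{ is irregular at level }t_Q)+\sum_{m_Q>m+1}\mathrm P(\max_Q\xi\ge t_Q)\to0.\tag{B.5}$$

Let $A_n$ be any Borel sets. Classify the typical high peaks by membership in $A_n$ and by finitely many score intervals. For each half-open lattice cube and each class, form the indicator that the cube contains such a peak. These indicators have a fixed finite range of dependence, and we take $R$ much larger than that range.

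By Arratia et al. (1989, Theorem 2), their joint law is within $O(b_1+b_2)$ in total variation of independent Poisson variables with the same means. Here $b_1$ sums the products of means over pairs within the dependence range, and $b_2$ sums the means of products over distinct such pairs.

We have $b_1\to0$, since the means have a bounded sum and tend to zero uniformly. If a typical high peak $z$ has another within distance $R$, Lemma B.3(b) shows that the cube containing $y(z)$ is irregular. Thus $b_2\to0$ by (B.5).

Now use (B.4), refine the score intervals, and let $s_0\to\infty$. The scores converge to a Poisson process of intensity $e^{-s}ds$. The peak $z^*$ of highest score lies in $A_n$ with probability $\pi_n(A_n)+o(1)$. As the $A_n$ were arbitrary, the law of $z^*$ is within $o(1)$ of $\pi_n$ in total variation. The gap between the two highest scores is bounded away from zero in probability.

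**Step 3: the KME finds the best peak.** With probability arbitrarily close to one, $z^*$ is typical, $S(z^*)>1-s_0$, and none of the events in (B.5) occurs. Lemma B.3(b), with $t_Q=u+O(1)$, then gives
$$(\xi-\Psi_n)(y(z^*))=\ell+S(z^*)/u+o(1/u).$$
By Lemma B.2 and the optimality of $y_n$, the value $(\xi-\Psi_n)(y_n)$ is at least this large, up to $o_P(1/u)$.

Consequently $\xi(y_n)\ge t_Q$ for the cube $Q$ containing $y_n$, and so $m_Q\le m+1$. Lemma B.3(b) provides a peak $z$ within $O(u^{-1}\log u)$ of $y_n$, and
$$S(z)\ge u\big\{\xi(z)-\Psi_n(y_n)-\tfrac u2\|y_n-z\|^2-\ell\big\}\ge S(z^*)-o_P(1).$$
The gap between scores forces $z=z^*$. Thus $y_n-z^*\to0$ in probability.

A maximal coupling replaces $z^*$ by $z_n\sim\pi_n$. The density of $\pi_n$ is at most $1/Z\to0$, so $\|z_n\|\to\infty$. This proves statement 2.

### B.5 Convergence of the Exponent for $\kappa>0$

It suffices to show that $\pi_n(\|z\|\le n^\rho)$ converges for each real $\rho$, since it tends to $0$ for $\rho\le0$ and to $1$ for $\rho>a$.

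Let $V(s)$ be the volume of $\{u\Phi_n\le s\}$, and let $V_\rho(s)$ be the volume of its intersection with $\{\|z\|\le n^\rho\}$. Then
$$\pi_n(\|z\|\le n^\rho)=\frac{\int e^{-s}V_\rho(s)\,ds}{\int e^{-s}V(s)\,ds}.\tag{B.6}$$
Apply the volume theorem with $s$, $u$, $h$ and the radius as separate parameters. It shows that $V$ and $V_\rho$ are definable functions of $(s,h)$.

We claim that $E_h=[-1,0]\cup\{s>0:V(s+1)>2V(s)\}$ has uniformly bounded length. It has boundedly many components, so consider a bounded interval $I\subset E_h\cap(0,\infty)$.

By (P3), on a subinterval of length $c|I|$ containing some point $s'$, all ratios $A_i(s)/A_i(s')$ from the volume theorem lie in $[1/C,C]$. The logarithm is subanalytic on $[1/C,C]$. If the numbers $\log A_i(s')$ are regarded as extra parameters, then $V$ on this subinterval belongs to a fixed subanalytic family. A second use of (P3) gives an interval of length $c|I|$ on which $V$ varies by a bounded factor. Since $V$ doubles at each unit step there, $|I|$ is bounded.

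Cover $E_h$ by a fixed number of intervals $[s_i,s_i+1]$, with $s_i$ definable in $h$. Put
$$G=\max_ie^{-s_i-2}V(s_i+2),$$
which is at most the denominator of (B.6). From any $s>0$, step down by units until reaching $E_h$. This gives an index $i$ with $s\ge s_i$ and $V(s)\le2^{s-s_i}V(s_i+2)$. Hence
$$e^{-s}V(s)/G\le C(2/e)^{\min_i|s-s_i|}.$$

Group the $s_i$ whose differences are bounded, choose one representative from each group, and partition $\mathbb R$ by the nearest representative. On each piece, the function
$$t\mapsto e^{-s_i-t}V_\rho(s_i+t)/G$$
is dominated by $C(2/e)^{|t|}$. It converges pointwise as $h\downarrow0$, by o-minimality. The same holds for $V$. After division by $G$, both integrals in (B.6) therefore converge, and the denominator has limit at least one. This completes the proof of Theorem 1. ∎

## Appendix C. Proofs for Specific Kernels

Write $\varphi=f(0)-f$, so that $\varphi(x)\ge c\|x\|^L$ near $B$.

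### C.1 Proof of Theorem 2

For $w\ne0$ and small $t$, the point $x=x(tw)$ satisfies $c\|x\|^L\le t\|w\|\|x\|$ and $tw=\nabla\varphi(x)=O(\|x\|)$. By (P1), $x(tw)/t^\beta$ has a non-zero limit $\Upsilon(w)$, where $\beta=\beta(w)$ takes finitely many rational values in $[1/(L-1),1]$.

Let $C_j$ be the set of points near which $\beta=\beta_j$ and $\Upsilon$ is continuous, discarding empty sets. These sets cover almost all of $\mathbb R^d$. They are cones, because $\Upsilon(cw)=c^\beta\Upsilon(w)$.

Select a subanalytic curve $x_\varrho$ with $\|x_\varrho\|=\varrho$ and $\varphi(x_\varrho)\le C\varrho^L$, and let $e=\lim x_\varrho/\varrho$. If $w\cdot e>0$, evaluation at $\varrho=ct^{1/(L-1)}$ with $c$ small shows that
$$t\|w\|\,\|x(tw)\|\ge\max_B\{tw\cdot x-\varphi(x)\}\ge c't^{L/(L-1)}.$$
Thus $\beta(w)=1/(L-1)$ on this half-space.

The moment conditions give $\nabla F_h(0)=h^qb+O(h^{q+1})$, and show that $F_h-f$ has Hessian $O(h^q)=O(\varepsilon)$ on $B$. Lemma A.1 then gives the limit of $W_n$ and, on $B$,
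$$f_n(x)-f_n(0)=-\varphi(x)+\varepsilon\{W_n\cdot x+\rho_n(x)\},$$
$$|\rho_n(x)|\le CM_n\|x\|\min\{1,(\|x\|/h)^{1/2}\}+C\|x\|^2 .$$

Consider any sequence of realizations with $\theta_n\in B$, $M_n$ bounded, and $W_n\to w\in C_j$. The inequality $f_n(\theta_n)\ge f_n(0)$ gives $\theta_n=O(\varepsilon^{1/(L-1)})=o(h)$, and likewise $x(\varepsilon w)=o(h)$. Absorb $(W_n-w)\cdot x$ into $\rho_n$. Lemma A.2 with $g_n=\varphi/\varepsilon$ yields $\varepsilon^{-\beta_j}\theta_n\to\Upsilon(w)$.

With probability arbitrarily close to one, $M_n$ is bounded and $W_n$ lies in a fixed compact subset of $\bigcup_jC_j$. Convergence in probability follows. ∎

### C.2 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The matrix $H$ is positive definite. Indeed, by convexity, $v^\top Hv=0$ would force $\partial_v^2P\equiv0$, and hence $P(v)=0$.

Put $e_n=\sigma_n/h^L$, so that $e_n\to0$ and $h=O(e_n)$. The point $y_n$ maximizes $e_n\xi_n-P_h$, where
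$$P_h(y)=h^{-L}\int K(z)\varphi(hy-hz)\,dz=(P*K)(y)+h(P_+*K)(y)+O(h^2)$$
in $C^3$ on compact sets. Since $K\ge0$, we have $P_h(y)\ge c\|y\|^L-C$ for $hy\in B$. Lemma A.1(b) gives $y_n=O_P(1)$.

The function $P*K$ is convex and even, with Hessian $\mu_{L-2}H$ at $0$. Its only minimizer is therefore $0$, and $y_n\to0$ in probability. The equation $\nabla P_h(y_n)=e_n\nabla\xi_n(y_n)$ becomes
$$\{\mu_{L-2}H+o_P(1)\}\,y_n=e_n\nabla\xi_n(0)-h\mu_Lg+o_P(e_n).$$
Multiply by $(nh^{d+2L})^{1/2}$ and apply Lemma A.1(c). For an RK, $\int\nabla K\nabla K^\top=d^{-1}(\int\|\nabla K\|^2)I$. ∎

*Proof of Theorem 4.* We adapt the comparison argument of Gasser et al. (1985). The functional $\mathcal J$ is invariant under dilation and under multiplication by positive constants. We may therefore assume that $K$ and $K_L$ have the same $\mu_{L-2}$ and $\mu_L$.

On the unit ball, $K_L$ has radial derivative $-c\|x\|^{L-1}(1-\|x\|^2)$. Hence $K_L\ge0$, its gradient vanishes on the unit sphere, and inside the ball
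$$-\Delta K_L=p(x):=c\{(d+L-2)\|x\|^{L-2}-(d+L)\|x\|^L\}.$$
Outside the ball, $p<0$. Integration by parts gives
$$\int\nabla K\cdot\nabla K_L=\int_{\|x\|\le1}Kp\ge\int Kp=\int K_Lp=\int\|\nabla K_L\|^2 .$$
Therefore $\int\|\nabla K\|^2\ge\int\|\nabla K_L\|^2+\int\|\nabla(K-K_L)\|^2$, which proves optimality and uniqueness. ∎

### C.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We have $\varphi\ge c\|x\|^4$ when $|x_1|\ge|x_2|$, and $\varphi\ge c\|x\|^8$ otherwise. The order $8$ is attained on the curve $(s^3,s^2)$. Thus $L=8$, and Appendix C.1 gives $\beta(w)=1/7$ for $w_2>0$.

Let $w_2<0$. The points $(0,-s)$ show that $\max\{tw\cdot x-\varphi\}\ge ct^{6/5}$. A point with $x_2\ge0$ and a positive objective has $x_2\le C|x_1|$, so its objective is $O(t^{4/3})$. The maximizer therefore has $x_2<0$, where $\varphi\ge c\|x\|^6$. It follows that $\beta(w)=1/5$.

Apply Theorem 2, with $b=0$ and $\varepsilon=n^{-2/5}$. ∎

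*Proof of Proposition 2.* Here $\sigma_n\propto h^3$. Put $T=h^{-1/2}=n^{1/16}$. The odd moments of $K$ vanish and its even moments are positive, so expanding the convolution gives
$$\Psi_n(y)=c_0(y_1y_2/T)^2+\vartheta(y),\qquad\vartheta(y)\asymp(\|y\|/T)^2+(\|y\|/T)^6 .$$
Thus $N_n(t)\asymp T\log T$ for $t>0$, and $\kappa=1/16$.

Fix $1/2<s<s'<1$, and consider the region $T^s\le\|z\|_\infty\le T^{s'}$. By Step 1 of Appendix B.4, the points with $\|y(z)-z\|>1$ contribute $o(Z)$. At the other points of the region,
$$\sqrt{u\Phi_n(z)}=\sqrt{c_0u}\,|z_1z_2|/T+o(1)$$
uniformly. The corresponding upper bound holds throughout the region, by taking $y=z$. Integration over the smaller coordinate shows that the region contributes
$$(4+o(1))(s'-s)\sqrt{\pi/(c_0u)}\;T\log T+o(Z)$$
to $Z$.

The cubes at sup-norm distance $j$ from the origin satisfy
$$\sum e^{-um_Q}\le C\min\Big\{j+1,\ 1+\frac T{j\sqrt u}\Big\}e^{-cuj^2/T^2}.$$
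By (B.2), the regions $\|z\|_\infty\le T^{1/2+\eta}$ and $\|z\|_\infty\ge T^{1-\eta}$ contribute at most $CTu^{-1/2}(\eta\log T+\log u)+o(Z)$. Letting $\eta\to0$, we find that $\log\|z_n\|/\log T$ is asymptotically uniform on $[1/2,1]$. Theorem 1 gives $\|\theta_n\|/(h\|z_n\|)\to1$ in probability, which proves the claim. ∎

## Appendix D. Proofs of Theorems 5 and 6

### D.1 A Common Upper Bound

Use the kernel, bandwidth and set $S_n$ of Section 4. Bias and variance bounds, together with Lemma A.1(a), give the following uniformly over $\mathcal F_\delta$:

- $\|f_n-f\|_{C^q}=O_P(h\sqrt{\log n})$;
- for $1\le j\le q$, the derivatives of order $j$ of $f_n-f$ at $\theta_f$ are $O_P(h^{q+1-j})$.

Given any small ball $B'$ around $0$, we thus have $\theta_f\in S_n\subset B'$ with probability tending to one, provided that $\delta$ is small.

Let $E[g](x)$ be a smooth function of the derivatives of $g$ at $x$ of orders $1,\dots,j$, where $j\le q-1$. Suppose that $E[f](\theta_f)=0$ on $\mathcal F_\delta$, and that $E[f_0]$ has an injective Jacobian at $0$. For small $B'$ and $\delta$, the Jacobian of $E[f_n]$ on $B'$ is uniformly close to that matrix. A minimizer $\hat\theta$ of $\|E[f_n]\|$ on $S_n$ therefore satisfies
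$$c\|\hat\theta-\theta_f\|\le\|E[f_n](\hat\theta)-E[f_n](\theta_f)\|\le2\|E[f_n](\theta_f)\|=O_P(h^{q+1-j}).\tag{D.1}$$

### D.2 Proof of Theorem 5

*Upper bound.* Let $j^kg(x)$ be the Taylor polynomial of degree $k$ of $g(x+\cdot)-g(x)$. Let $\mathcal O$ be the orbit of $j^kf_0(0)$ under local diffeomorphisms fixing $0$. It is semialgebraic and homogeneous, hence an embedded manifold. Its tangent space at $j^kf_0(0)$ consists of the jets of $v\cdot\nabla f_0$ with $v(0)=0$.

Choose a smooth map $e$ that, near this jet, is a submersion with zero set $\mathcal O$. Put $E[g]=e\circ j^kg$. Then $E[f](\theta_f)=0$ on $\mathcal F_\delta$ for small $\delta$.

Suppose that the Jacobian of $E[f_0]$ at $0$ annihilates some $w\ne0$. The jet of $w\cdot\nabla f_0$ is then tangent to $\mathcal O$. Hence $(w-v)\cdot\nabla f_0$ vanishes to order $k+1$ for some $v$ with $v(0)=0$, contrary to the definition of $k$. So (D.1) applies with $j=k$.

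*Lower bound.* Let $v$ attain the order $k$, and let $\chi$ be a smooth cutoff equal to one near $0$. Let $T_t$ be the flow of $\chi(x/h)v(x)$, and put $\tau=ch^{q+1-k}=o(h)$. Then
$$f_0\circ T_\tau-f_0=\int_0^\tau\{\chi(\cdot/h)\,v\cdot\nabla f_0\}\circ T_t\,dt .$$
In the variable $x/h$, the flow has bounded derivatives, and the expression in braces is $O(h^k)$ in $C^{q+1}$. The difference is thus supported in a ball of radius $O(h)$, and its derivatives of order $j\le q+1$ are $O(ch^{q+1-j})$.

Restore total mass one by subtracting an $O(ch^{q+1+d})$ multiple of a fixed smooth bump supported in $\{f_0>0\}\setminus\{0\}$. For small $c$, the resulting PDF $f_1$ belongs to $\mathcal F_\delta$. Its mode $T_{-\tau}(0)$ has norm of order $\tau$, while its chi-squared divergence from $f_0$ is $O(c^2h^{2q+2+d})=O(c^2/n)$. Le Cam's two-point inequality gives the lower bound. ∎

### D.3 Proof of Theorem 6

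Run the recursion for $f_0$, taking $r_j^*$ to be the rank of the Jacobian of $E_j[f_0]$ at $0$. Every $E_j[f_0]$ then vanishes at $0$. The numbers $d-r_j^*$ form the Thom–Boardman symbol, which is invariant under diffeomorphisms (Boardman, 1967). They are therefore the same for all $f\in\mathcal F_\delta$ at $\theta_f$.

We first show that the rank reaches $d$. Suppose that $r_1^*,\dots,r_m^*<d$, and let $I_j$ be the ideal of smooth germs generated by $E_j[f_0]$. Choose local coordinates such that $y_1,\dots,y_{r_j^*}$ are entries of $E_j[f_0]$ for every $j\le m$.

For an entry $g$ of $E_j[f_0]$, all coefficients of $dy_1\wedge\dots\wedge dy_{r_j^*}\wedge dg$ lie in $I_{j+1}$. One of them is $\partial g/\partial y_d$. By the product rule, $\partial/\partial y_d$ maps $I_j$ into $I_{j+1}$.

It follows that $\partial^if_0/\partial y_d^i\in I_i$ vanishes at $0$ for $1\le i\le m+1$. Thus $f_0(0)-f_0=O(|y_d|^{m+2})$ on the $y_d$-axis, which forces $m+2\le L$. The first index $\bar k$ with $r^*_{\bar k}=d$ therefore satisfies $\bar k\le L-1<q$, and $E^{\mathbf r^*}=E_{\bar k}$.

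With probability tending to one, $\mathbf r^*$ qualifies in the selection rule, because $\|E_{\bar k}[f_n](\theta_f)\|=O_P(h^2)$. Now let $\mathbf r$ be lexicographically smaller. At the first index where it differs from $\mathbf r^*$, it adjoins a minor that is non-zero for $f_0$ at $0$. For small $B'$ and $\delta$, the norm $\|E^{\mathbf r}[f_n]\|$ is then bounded away from zero on $B'$, with probability tending to one.

Hence $\mathbf r^*$ is selected with probability tending to one, and (D.1) applies with $j=\bar k$. ∎
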